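# Error bounds and optimal rates from negative curvature for smooth equilibrium problems with active constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Hadamard manifold; Negative curvature; Pseudomonotone bifunction; Extragradient method; Error bound; Oracle complexity

## Abstract

We show that negative curvature can take over the role of strong pseudomonotonicity. Consider a solvable pseudomonotone equilibrium problem on a Hadamard manifold of curvature at most $-\kappa<0$. Assume that the bifunction is convex with Lipschitz gradient in its second variable on a uniform neighbourhood of the feasible set. Assume also that the constraint is active, in the sense that this gradient stays away from zero on the diagonal. Then the solution is unique and satisfies an explicit error bound with exponent $1/3$. Under a Lipschitz-type condition, the adaptive extragradient iterates converge to it at the rate $O(n^{-1/2})$. For convex minimization, if the gradient is bounded and the curvature is also bounded below, a restarted accelerated method has objective error $O(n^{-4})$. The corresponding Euclidean class has a lower bound of order $n^{-2}$. The exponent $1/3$ is sharp, and both rates are optimal for deterministic methods on hyperbolic spaces of unrestricted dimension. A local error bound holds on every Hadamard manifold under a curvature condition at the solution.

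## 1. Introduction

This paper asks whether the geometry of a Hadamard manifold can supply error bounds and convergence rates that the data of a problem do not. Let $C$ be a nonempty, closed, convex subset of a Hadamard manifold $\mathcal M$, and let $f$ be a bifunction with $f(x,x)=0$. The equilibrium problem (EP) of Colao et al. [2] is

$$\text{find } p\in C \text{ such that } f(p,y)\ge 0\quad(\forall y\in C). \tag{1.1}$$

Its solution set $\Omega$ is assumed nonempty throughout. The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives the minimization of $\varphi$ over $C$.

The extragradient method was adapted to EPs by Quoc et al. [3] and to Hadamard manifolds by Cruz Neto et al. [4]. Tan, Qin and Yao [1] gave versions with non-monotone adaptive step sizes. They proved convergence for pseudomonotone bifunctions, but their results on uniqueness, error bounds and rates assume strong pseudomonotonicity. Later estimates of the distance to a solution use the same assumption [5] or strong quasiconvexity [6]. For merely monotone vector fields, the rates of Hu et al. [7] concern residuals and gaps, and have the Euclidean order.

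In Euclidean space some such assumption is unavoidable, because a convex function can be arbitrarily flat along a face of $C$. Levitin and Polyak [8] showed that a nonvanishing gradient helps when the *set* $C$ is strongly convex. Curvature of the *space* has mostly appeared as an obstacle to fast algorithms [9–11]. Han [12] found a benefit for horospherically convex functions, which form a smaller class than the geodesically convex ones.

We prove that in negative curvature a smooth convex function with nonzero gradient varies by at least a constant times $r^4$ along a short geodesic segment of length $r$. The set $C$ needs no curvature, and $f$ needs no strict convexity or strict monotonicity. The table lists the consequences. Both columns refer to smooth problems with an active constraint, as specified in Sections 3 and 4. The rates are worst-case rates of deterministic methods, uniformly in the dimension.

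| | Euclidean space | Hyperbolic space |
|---|---|---|
| Solution of a pseudomonotone EP | may be nonunique | unique |
| Uniform error bound | none | exponent $1/3$ |
| Distance to the solution after $n$ convex subproblems | $\Theta(1)$ | $\Theta(n^{-1/2})$ |
| Minimization: objective error after $n$ gradients | $\Theta(n^{-2})$ | $\Theta(n^{-4})$ |

The rate $n^{-1/2}$ is attained by Algorithm 3.1 of [1] without modification. The last row shows that the analogue of Nesterov's lower bound [13] is false for this class in hyperbolic space. These gains concern high accuracy, and the constants deteriorate as the curvature or the gradient tends to zero. They are therefore compatible with [9–11].

The closest qualitative precedents we know are the obstructions to affine functions on curved Hadamard manifolds [14] and to convex interpolation in hyperbolic space [11]. The new ingredient here is the quantitative inequality of Theorem 3.1. Its algorithmic use relies on known ideas: the extragradient estimate of [1], the acceleration scheme of Monteiro and Svaiter [15] and its Riemannian forms [16,17], restarting under a growth condition [18], and resisting oracles [13,19].

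Section 2 collects the geometric tools. Section 3 proves the growth inequality and the error bounds. Section 4 derives the convergence rates, Section 5 proves their optimality, and Section 6 concludes.

## 2. Theoretical framework

### 2.1. Hadamard manifolds

Write $\log_x=\exp_x^{-1}$. Let $[x,y]$ be the geodesic segment from $x$ to $y$, and let $\mathrm P_{y,x}$ be parallel transport along it. The following comparison results are standard [20,21]. On every Hadamard manifold,

$$\|\log_z x-\log_z y\|\le d(x,y). \tag{2.1}$$

If the sectional curvature is at least $-K$, then

$$d^2(\exp_z u,\exp_z v)\le e^{KD^2/3}\|u-v\|^2\qquad(\|u\|,\|v\|\le D), \tag{2.2}$$

$$\|\log_y a-\mathrm P_{y,x}\log_x a-\log_y x\|\le \tfrac13KD^2\,d(x,y)\qquad(d(x,a),d(y,a)\le D). \tag{2.3}$$

Inequality (2.2) follows from Rauch's theorem and $\sinh t\le te^{t^2/6}$. For (2.3), integrate the covariant derivative of $q\mapsto\log_q a$ along $[x,y]$. This derivative is minus the Hessian of $\frac12d^2(\cdot,a)$, whose eigenvalues lie in $[1,1+KD^2/3]$.

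**Lemma 2.1.** *Suppose that the curvature is at most $-k^2$, where $k>0$. Let $q,q',e\in\mathcal M$, and let $m$ be the midpoint of $[q',e]$. Then*

$$\sinh\big(k\,d(m,[q,e])\big)\le\frac{\sinh\big(k\,d(q,q')\big)}{2\cosh\big(k\,d(q',e)/2\big)}.$$

**Proof.** By triangle comparison, it suffices to work in the plane of curvature $-k^2$. We may assume $m\notin[q,e]$. Let $z$ be the point of $[q,e]$ nearest to $m$, and take the line through $z$ orthogonal to $[z,m]$. Let $\delta$ be the signed distance to this line, positive at $m$, and put $u=\sinh(k\delta)$.

Then $u\le0$ on $[q,e]$, and hence $u(q')\le\sinh(k\,d(q,q'))$. Along unit-speed geodesics, $u''=k^2u$. Therefore
$$2\cosh\big(k\,d(q',e)/2\big)\,u(m)=u(q')+u(e)\le\sinh\big(k\,d(q,q')\big).\qquad\square$$

### 2.2. Convex analysis

Convexity always means geodesic convexity. Fix $\rho>0$ and an open convex set $U\supseteq\{x:d(x,C)\le\rho\}$. A differentiable function $\varphi:U\to\mathbb R$ is *$\Lambda$-smooth* if

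$$\|\operatorname{grad}\varphi(y)-\mathrm P_{y,x}\operatorname{grad}\varphi(x)\|\le\Lambda d(x,y)\qquad(\forall x,y\in U).$$

If $\varphi$ is also convex, then

$$0\le\varphi(y)-\varphi(x)-\langle\operatorname{grad}\varphi(x),\log_xy\rangle\le\tfrac\Lambda2d^2(x,y). \tag{2.4}$$

We write $\operatorname{osc}_{[x,y]}\varphi=\max_{[x,y]}\varphi-\min_{[x,y]}\varphi$.

Let $z=\operatorname{prox}_{\lambda\varphi}(s)$ be the minimizer of $\lambda\varphi+\frac12d^2(s,\cdot)$ over $C$. Convexity, first-order optimality and (2.1) give, for $y\in C$,

$$\begin{aligned}\lambda(\varphi(y)-\varphi(z))&\ge\lambda\langle\operatorname{grad}\varphi(z),\log_zy\rangle\ge\langle\log_zs,\log_zy\rangle\\&\ge\tfrac12\big(d^2(z,s)+d^2(z,y)-d^2(s,y)\big).\end{aligned} \tag{2.5}$$

The *residual* of $x\in C$ is

$$\operatorname{res}(x)=\inf\{\varepsilon\ge0: f(x,y)\ge-\varepsilon\, d(x,y)\ \text{for all }y\in C\}.$$

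It vanishes exactly on $\Omega$.

## 3. Main results

Let $f:C\times U\to\mathbb R$. We use the following conditions.

- **(A1)** $f(x,x)=0$, and $f$ is pseudomonotone on $C$: if $f(x,y)\ge0$, then $f(y,x)\le0$.
- **(A2)** For each $x\in C$, the function $f(x,\cdot)$ is convex and $\Lambda$-smooth on $U$.
- **(A3)** The field $V(x):=\operatorname{grad}f(x,\cdot)(x)$ satisfies $\|V(x)\|\ge\gamma>0$ on $C$.
- **(A4)** $f(x,z)-f(x,y)-f(y,z)\le L\,d(x,y)\,d(y,z)$ for all $x,y,z\in C$.
- **(C1)** The sectional curvature of $\mathcal M$ is at most $-\kappa<0$.

Conditions (A1) and (A4) are those of [1]. Condition (A2) strengthens the convexity assumption made there, and (A3) expresses that the constraint is active. Under (C1), put

$$r_0=\frac{10}{\sqrt\kappa},\qquad \beta(g)=\frac{g}{36\,r_0^4}\min\Big\{\frac g\Lambda,\ \rho,\ \frac1{\sqrt\kappa}\Big\}\qquad(g\ge0).$$

**Theorem 3.1.** *Assume (C1). Let $\varphi$ be convex and $\Lambda$-smooth on $U$, and let $x,y\in C$ satisfy $d(x,y)\le r_0$. If $\|\operatorname{grad}\varphi\|\ge g$ at some point of $[x,y]$, then*

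$$\operatorname{osc}_{[x,y]}\varphi\ge\beta(g)\,d^4(x,y).$$

**Proof.** Put $r=d(x,y)$. We may assume $r,g>0$. Let $q$ maximize $\|\operatorname{grad}\varphi\|$ on $[x,y]$, with maximum $G\ge g$. Let $e$ be an endpoint with $d(q,e)\ge r/2$. For $0\le s\le\rho$, define

$$q_s=\exp_q\big(-s\operatorname{grad}\varphi(q)/G\big),\qquad m_s=\text{the midpoint of }[q_s,e].$$

Convexity and the upper bound in (2.4) give

$$\varphi(m_s)\le\tfrac12\big(\varphi(q_s)+\varphi(e)\big)\le\max_{[x,y]}\varphi-\tfrac12Gs+\tfrac14\Lambda s^2.$$

The lower bound in (2.4), applied at the point of $[x,y]$ nearest to $m_s$, gives $\varphi(m_s)\ge\min_{[x,y]}\varphi-G\,d(m_s,[x,y])$. Hence

$$\operatorname{osc}_{[x,y]}\varphi\ge G\Big(\frac s2-d(m_s,[x,y])\Big)-\frac{\Lambda s^2}4. \tag{3.1}$$

So far (C1) has not been used.

Now put $k=\sqrt\kappa$ and

$$a=r/r_0\le1,\qquad\theta=a^2/3,\qquad\ell=\min\{G/\Lambda,\rho,1/k\},\qquad s=\theta\ell.$$

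Then $ks\le a$ and $k\,d(q_s,e)\ge5a-a=4a$. We use Lemma 2.1 together with $\sinh t\le t\cosh t$, $\cosh2a\ge\cosh^2a$ and $\cosh a\ge1+a^2/2$. This yields

$$d(m_s,[x,y])\le\frac{s\cosh a}{2\cosh2a}\le\frac{s}{2\cosh a}\le\frac s2(1-\theta).$$

Since $\Lambda s\le G\theta$, inequality (3.1) gives

$$\operatorname{osc}_{[x,y]}\varphi\ge\frac{Gs\theta}4=\frac{G\ell a^4}{36}\ge\beta(g)r^4.\qquad\square$$

**Theorem 3.2.** *Assume (A1), (A2) and (C1), and let $p\in\Omega$. Then*

$$\beta(\|V(x)\|)\,\min\{d(x,p),r_0\}^3\le\operatorname{res}(x)\qquad(\forall x\in C). \tag{3.2}$$

*Exactly one of the following alternatives holds:*

1. *$\Omega=\{x\in C:V(x)=0\}$;*
2. *$V$ has no zero in $C$, and $\Omega=\{p\}$.*

*If (A3) and (A4) also hold, then for $s\in C$, $\tau>0$ and $t=\operatorname{prox}_{\tau f(s,\cdot)}(s)$,*

$$\min\{d(s,p),r_0\}\le d(s,t)+\Big(\frac{L+1/\tau}{\beta(\gamma)}\,d(s,t)\Big)^{1/3}. \tag{3.3}$$

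**Proof.** Pseudomonotonicity gives $f(x,p)\le0$. Thus $\varphi=f(x,\cdot)$ is nonpositive on $[x,p]$ and vanishes at $x$. Choose $y\in[x,p]$ at distance $r=\min\{d(x,p),r_0\}$ from $x$. By Theorem 3.1,

$$\beta(\|V(x)\|)\,r^4\le\operatorname{osc}_{[x,y]}\varphi=-\min_{[x,y]}\varphi\le r\operatorname{res}(x).$$

This proves (3.2).

Every zero of $V$ is a solution, by convexity. If some solution $x$ has $V(x)\ne0$, then (3.2) shows that $x$ equals every $p\in\Omega$, so the second alternative holds. Otherwise the first holds.

Finally, (A4) and (2.5) give, for $y\in C$,

$$f(t,y)\ge f(s,y)-f(s,t)-L\,d(s,t)d(t,y)\ge-(L+1/\tau)\,d(s,t)d(t,y).$$

Hence

$$\operatorname{res}(t)\le(L+1/\tau)\,d(s,t). \tag{3.4}$$

Applying (3.2) at $t$ and using the triangle inequality proves (3.3). □

**Remark 3.1.** Suppose in Theorem 3.2 that $C$ is compact and $V$ is continuous. Then (A3) holds for some $\gamma>0$ as soon as $V$ is nonzero at one solution. It fails only when (1.1) reduces to finding a zero of $V$ in $C$.

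**Corollary 3.1.** *Assume (C1). Let $\varphi$ be convex and $\Lambda$-smooth on $U$. Let $p$ minimize $\varphi$ over $C$, with $\|\operatorname{grad}\varphi(p)\|\ge\gamma>0$. Then*

$$\varphi(x)-\varphi(p)\ge\beta(\gamma)\,d(x,p)\min\{d(x,p),r_0\}^3\qquad(\forall x\in C). \tag{3.5}$$

**Proof.** The oscillation on $[p,x]$ equals $\varphi(x)-\varphi(p)$. Theorem 3.1 therefore applies when $d(x,p)\le r_0$. For larger distances, use that the difference quotients of $\varphi$ along a geodesic from $p$ are nondecreasing. □

Products of manifolds and spaces of positive definite matrices do not satisfy (C1). For a local conclusion, only certain planes need to be curved. Let $T_C(p)$ be the closure of $\{t\log_py:t\ge0,\ y\in C\}$, and consider the following condition at a solution $p$.

- **(C2)** $V$ is continuous at $p$ and $V(p)\ne0$. For every nonzero $u\in T_C(p)$ orthogonal to $V(p)$, the plane spanned by $u$ and $V(p)$ has negative curvature.

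**Theorem 3.3.** *Let $\mathcal M$ be any Hadamard manifold, and assume (A1), (A2) and (C2). There are $b,\bar r>0$ such that*

$$\operatorname{osc}_{[z,p]}f(t,\cdot)\ge b\,d^4(z,p) \tag{3.6}$$

*for all $t,z\in C$ within distance $\bar r$ of $p$. Moreover, $\Omega=\{p\}$, and $b\,d^3(x,p)\le\operatorname{res}(x)$ for all $x\in C$ with $d(x,p)\le\bar r$.*

**Proof.** Suppose (3.6) fails. Then there are $t_j,z_j\to p$ in $C$, with $r_j=d(z_j,p)>0$, such that $\varphi_j=f(t_j,\cdot)$ has oscillation $o(r_j^4)$ on $[z_j,p]$. Passing to a subsequence, we have $r_j^{-1}\log_pz_j\to u\in T_C(p)$.

By (A2) and continuity of $V$, the gradients of $\varphi_j$ on these segments converge uniformly to $v=V(p)$. Hence
$$\langle v,u\rangle=\lim_j\frac{\varphi_j(z_j)-\varphi_j(p)}{r_j}=0.$$
By (C2), the plane spanned by $u$ and $v$ has curvature $-\kappa_0<0$.

For $\varphi_j$ and $[z_j,p]$, define $q,e,G,q_\sigma,m_\sigma$ as in the proof of Theorem 3.1. Put $\theta=\kappa_0r_j^2/100$ and $s=G\theta/\Lambda=O(r_j^2)$. For large $j$ and $0\le\sigma\le s$, the unit-speed geodesic $c$ from $e$ to $q_\sigma$ has length $l\ge r_j/3$.

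We have $\partial_\sigma m_\sigma=J(l/2)$, where $J$ is the Jacobi field along $c$ with $J(0)=0$ and $J(l)=\partial_\sigma q_\sigma$. In particular $\|J(l)\|=1$. With $w=J'(0)$, the standard expansion

$$\|J(t)\|^2=t^2\|w\|^2-\tfrac13t^4\langle R(w,\dot c)\dot c,w\rangle+O(t^5\|w\|^2)$$

holds uniformly near $p$. As $j\to\infty$, we have $\dot c(0)\to\pm u$ and $w/\|w\|\to-v/\|v\|$, uniformly in $\sigma$. Thus, for large $j$,

$$\|J(l/2)\|=\tfrac12\big(1-\tfrac18(\kappa_0+o(1))l^2\big)\le\tfrac12(1-\theta).$$

Integration gives $d(m_s,m_0)\le s(1-\theta)/2$, and $m_0\in[z_j,p]$. By (3.1), the oscillation is at least $G^2\theta^2/(4\Lambda)$. This has order $r_j^4$, a contradiction.

The error bound follows from (3.6) with $t=z=x$, as in Theorem 3.2. If $p'$ is another solution, then $f(p,p')\le0$, so $f(p,\cdot)$ vanishes on $[p,p']$. This contradicts (3.6) with $t=p$. □

**Remark 3.2.** Suppose $V$ is continuous at $p$. The following two cases satisfy (C2).

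(i) *Games.* Let $\mathcal M=\prod_i\mathcal M_i$ with negatively curved factors, let $C=\prod_iC_i$, and suppose that every block $V_i(p)$ is nonzero. For $u\in T_C(p)$, each term $\langle V_i(p),u_i\rangle$ is nonnegative. If $u\perp V(p)$, all these terms vanish, and every factor with $u_i\ne0$ contributes negative curvature.

(ii) *Positive definite matrices.* Use the affine-invariant metric and normalize $p=I$. A plane is flat exactly when it is spanned by commuting symmetric matrices. Thus (C2) holds if $V(p)\ne0$ and no nonzero matrix in $T_C(p)\cap V(p)^\perp$ commutes with $V(p)$.

## 4. Convergence rates without strong pseudomonotonicity

### 4.1. The adaptive extragradient algorithm

We recall Algorithm 3.1 of [1].

> **Algorithm 4.1**
>
> **Initialization:** Choose $s_0\in C$, $\tau_0>0$, $\delta\in(0,1)$ and $\chi\in(0,2/(1+\delta))$. Choose $\xi_n\ge1$ and $\sigma_n\ge0$ with $\sum_n(\xi_n-1+\sigma_n)<\infty$.
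>
> **Step 1.** Compute $t_n=\operatorname{prox}_{\tau_nf(s_n,\cdot)}(s_n)$ and $s_{n+1}=\operatorname{prox}_{\chi\tau_nf(t_n,\cdot)}(s_n)$.
>
> **Step 2.** With $\Delta_n=f(s_n,s_{n+1})-f(s_n,t_n)-f(t_n,s_{n+1})$, set
> $$\tau_{n+1}=\min\{\delta\,d(s_n,t_n)d(t_n,s_{n+1})/\Delta_n,\ \xi_n\tau_n+\sigma_n\}.$$
> The first entry is omitted when $\Delta_n\le0$.

Under (A4), the step sizes converge to a positive limit [1, Lemma 3.1]. They are constant if $\xi_n\equiv1$, $\sigma_n\equiv0$ and $\tau_0L\le\delta$.

**Theorem 4.1.** *Assume (A1), (A2), (A4) and one of the following:*

*(a) Conditions (C1) and (A3);*

*(b) Condition (C2), and upper semicontinuity of $f(\cdot,y)$ for each $y\in C$.*

*Then Algorithm 4.1 satisfies $d(s_n,p)=O(n^{-1/2})$, where $p$ is the unique solution. In case (a) with the constant steps above, the implied constant depends only on $\kappa,\gamma,\Lambda,\rho,\tau_0,\delta,\chi$ and an upper bound for $d(s_0,p)$.*

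**Proof.** Abbreviate $s=s_n$, $t=t_n$, $z=s_{n+1}$ and $\varphi=f(t,\cdot)$. Put

$$a_n=d^2(s_n,p),\qquad W_n^2=d^2(s,t)+d^2(t,z),\qquad\delta_n=\delta\tau_n/\tau_{n+1}.$$

Note that $d^2(s,z)\le2W_n^2$. The step size rule gives $2\tau_n\Delta_n\le\delta_nW_n^2$. Apply (2.5) to the first proximal step with $y=z$ to obtain

$$2\tau_n\varphi(z)\ge(1-\delta_n)W_n^2-d^2(s,z). \tag{4.1}$$

Comparing $z$ with $t$ in the second subproblem gives $2\chi\tau_n\varphi(z)\le W_n^2$. Consequently $|\varphi(z)|\le c_1W_n^2$ for some $c_1$ independent of $n$.

Define
$$E_n=-\varphi(z)-\langle\operatorname{grad}\varphi(z),\log_zp\rangle.$$
Convexity and pseudomonotonicity give $E_n\ge-\varphi(p)\ge0$. On $[z,p]$, convexity places $\varphi$ between $\min\{\varphi(z),-E_n\}$ and $\max\{\varphi(z),0\}$. Hence

$$\operatorname{osc}_{[z,p]}\varphi\le E_n+|\varphi(z)|\le E_n+c_1W_n^2. \tag{4.2}$$

Apply (2.5) to the second proximal step with $y=p$, and then use (4.1):

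$$\begin{aligned}a_{n+1}&\le a_n-d^2(s,z)-2\chi\tau_n\big(\varphi(z)+E_n\big)\\&\le a_n-\big[\chi(1-\delta_n)-2\max\{\chi-1,0\}\big]W_n^2-2\chi\tau_nE_n.\end{aligned}$$

The bracket has a positive limit because $\delta_n\to\delta$ and $\chi<2/(1+\delta)$. By (4.2), there are $c_2>0$ and $n_0$ such that

$$a_{n+1}\le a_n-c_2\big(W_n^2+\operatorname{osc}_{[s_{n+1},p]}f(t_n,\cdot)\big)\qquad(n\ge n_0). \tag{4.3}$$

For constant steps we can take $n_0=0$. Fix $R>0$ with $a_{n_0}\le R^2$. Then $a_n\le R^2$ for all $n\ge n_0$.

*Case (a).* If $W_n\le\gamma/(2\Lambda)$, then $\|\operatorname{grad}\varphi(z)\|\ge\gamma/2$. Apply Theorem 3.1 to the initial part of $[z,p]$ of length $\min\{d(z,p),r_0\}$. This gives
$$\operatorname{osc}_{[z,p]}\varphi\ge\beta(\gamma/2)\min\{1,r_0/R\}^4a_{n+1}^2.$$
If instead $W_n>\gamma/(2\Lambda)$, then $W_n^2\ge\gamma^2a_{n+1}^2/(4\Lambda^2R^4)$.

*Case (b).* By (4.3), $W_n\to0$, so $\operatorname{res}(t_n)\to0$ by (3.4). Upper semicontinuity shows that every cluster point of the bounded sequence $\{t_n\}$ is a solution. By uniqueness, $s_n,t_n\to p$. After increasing $n_0$, inequality (3.6) bounds the oscillation below by $b\,a_{n+1}^2$.

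In both cases, $a_{n+1}+c_3a_{n+1}^2\le a_n$ for $n\ge n_0$, with $c_3>0$. Unless the sequence reaches zero, this implies

$$\frac1{a_{n+1}}-\frac1{a_n}\ge\frac{c_3}{1+c_3R^2}.$$

Summation proves the theorem. □

### 4.2. Acceleration for convex minimization

Assume now that the curvature lies in $[-K,-\kappa]$. Let $\varphi$ and $p$ be as in Corollary 3.1, and suppose $\|\operatorname{grad}\varphi\|\le\Gamma$ on $U$. Write $\beta=\beta(\gamma)$ and set

$$\lambda=\min\Big\{\frac1{4\Lambda},\frac1{8\Gamma\sqrt K}\Big\},\qquad r_1=\min\Big\{\frac\rho5,\frac1{48\sqrt K},\frac{\sqrt{\lambda\beta}}{400K}\Big\}.$$

Note that $r_1<r_0$. Let $\Pi_C$ be the metric projection onto $C$. A *gradient step* at $x\in U$ returns the pair $(y,w)$ defined by

$$\tilde x=\exp_x(-\lambda\operatorname{grad}\varphi(x)),\qquad y=\Pi_C(\tilde x),\qquad w=\operatorname{grad}\varphi(y)+\lambda^{-1}\log_y\tilde x.$$

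It uses two gradients and one projection.

> **Algorithm 4.2**
>
> **Initialization:** Starting from $s_0\in C$, repeat gradient steps $x\mapsto y$ until $\|w\|\le\beta r_1^3$. Call the last point $s$, and set $r=r_1$.
>
> **Step 1.** Set $y_0=z_0=s$ and $N=\lceil8/(r\sqrt{\lambda\beta})\rceil$. For $j=0,\dots,N-1$, let $(y_{j+1},w_j)$ be the gradient step at
> $$x_j=\exp_{y_j}\Big(\frac2{j+2}\log_{y_j}z_j\Big),$$
> and put
> $$z_{j+1}=\exp_{y_{j+1}}\Big(\log_{y_{j+1}}z_j-\frac{\lambda(j+1)}2w_j\Big).$$
>
> **Step 2.** Replace $(s,r)$ by $(y_N,r/2)$ and return to Step 1.

**Lemma 4.1.** *Suppose $d(x,C)\le\min\{\rho,1/(4\sqrt K)\}$. Let $(y,w)$ be the gradient step at $x$, and put $\eta=\log_yx$. Then*

$$\varphi(q)\ge\varphi(y)+\langle w,\log_yq\rangle\qquad(\forall q\in C), \tag{4.4}$$

$$\lambda\|w\|\le\tfrac43\|\eta\|,\qquad\langle w,\eta\rangle\ge\tfrac\lambda2\|w\|^2+\tfrac4{9\lambda}\|\eta\|^2. \tag{4.5}$$

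**Proof.** The projection satisfies $\langle\log_y\tilde x,\log_yq\rangle\le0$ for $q\in C$. Convexity then gives (4.4).

Both $x$ and $y$ lie within distance $\lambda\Gamma+d(x,C)\le1/(2\sqrt K)$ of $\tilde x$. By (2.3) and smoothness,
$$\|\lambda w-\eta\|\le\big(\lambda\Lambda+\tfrac1{12}\big)\|\eta\|\le\tfrac13\|\eta\|.$$
The triangle inequality and expansion of the square give (4.5). □

**Lemma 4.2.** *If $d(s,p)\le r\le r_1$, then Step 1 is well defined and returns a point with*
$$\varphi(y_N)-\varphi(p)\le\beta(r/2)^4,\qquad d(y_N,p)\le r/2.$$

**Proof.** Put $A_j=\lambda j(j+1)/4$ and
$$\mathcal E_j=A_j\big(\varphi(y_j)-\varphi(p)\big)+\tfrac12d^2(z_j,p).$$
We prove by induction that

$$\mathcal E_j\le\tfrac12r^2e^{17Kr^2j},\qquad d(y_j,p)\le5r\qquad(0\le j\le N). \tag{4.6}$$

The case $j=0$ is clear. The choice of $r_1$ gives $25Kr^2N\le1$, so (4.6) implies $\mathcal E_j\le r^2$. Hence $d(z_j,p)\le2r$ and $d(x_j,p)\le5r$, and Lemma 4.1 applies at $x_j$.

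Let $j<N$. Write $\hat q=\log_{y_{j+1}}q$, $w=w_j$ and $\eta=\hat x_j$. Put
$$\alpha=\frac2{j+2},\qquad a=A_{j+1}-A_j=\alpha A_{j+1},\qquad e=(1-\alpha)\hat y_j+\alpha\hat z_j-\eta.$$
We have $d(x_j,y_{j+1})\le2\lambda\Gamma+5r$. Thus $x_j$ and $y_{j+1}$ are both within distance $2\lambda\Gamma+12r\le1/(2\sqrt K)$ of $y_j$ and of $z_j$. Since $(1-\alpha)\log_{x_j}y_j+\alpha\log_{x_j}z_j=0$, inequality (2.3) gives $\|e\|\le\|\eta\|/12$. By (4.5),

$$\langle w,\eta+e\rangle\ge\tfrac\lambda2\|w\|^2+\tfrac1{3\lambda}\|\eta\|^2. \tag{4.7}$$

Use (4.4) at $y_j$ and at $p$, with weights $A_j$ and $a$. Expand $\|\hat z_{j+1}-\hat p\|^2$ using $\hat z_{j+1}=\hat z_j-aw$, and apply (2.1). The result is

$$A_{j+1}\big(\varphi(y_{j+1})-\varphi(p)\big)+\tfrac12\|\hat z_{j+1}-\hat p\|^2\le\mathcal E_j-A_{j+1}\langle w,\eta+e\rangle+\tfrac12a^2\|w\|^2.$$

Since $a^2\le\lambda A_{j+1}$, inequality (4.7) yields

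$$A_{j+1}\big(\varphi(y_{j+1})-\varphi(p)\big)+\tfrac12\|\hat z_{j+1}-\hat p\|^2+\frac{A_{j+1}}{3\lambda}\|\eta\|^2\le\mathcal E_j\le r^2. \tag{4.8}$$

All three terms on the left are nonnegative. The third gives $\|\eta\|\le3\alpha r$, so
$$d(y_{j+1},p)\le d(x_j,p)+\|\eta\|\le(1-\alpha)5r+2\alpha r+3\alpha r=5r.$$
The second then gives $\|\hat z_{j+1}\|\le7r$. By (2.2) and (4.8), $\mathcal E_{j+1}\le e^{17Kr^2}\mathcal E_j$. This completes the induction.

Finally, $\varphi(y_N)-\varphi(p)\le4r^2/(\lambda N^2)\le\beta(r/2)^4$. Inequality (3.5) gives $d(y_N,p)\le r/2$. □

**Theorem 4.2.** *Let the curvature lie in $[-K,-\kappa]$, where $\kappa>0$. Let $\varphi$ be convex and $\Lambda$-smooth on $U$, with gradient bounded by $\Gamma$. Suppose that $p$ minimizes $\varphi$ over $C$, that $\|\operatorname{grad}\varphi(p)\|\ge\gamma>0$, and that $d(s_0,p)\le R$. Within $n\ge1$ gradient steps, Algorithm 4.2 produces $s\in C$ with*

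$$\varphi(s)-\varphi(p)\le c\,n^{-4},\qquad d(s,p)\le c\,n^{-1}.$$

*The constant $c$ depends only on $\kappa,K,\gamma,\Gamma,\Lambda,\rho,R$.*

**Proof.** By (4.4) and (4.5), each initialization step decreases $\varphi$ by at least $\lambda\|w\|^2/2$. The initialization therefore ends within $1+2\Gamma R/(\lambda\beta^2r_1^6)$ steps. Inequalities (3.5) and (4.4) give $\beta\min\{d(y,p),r_0\}^3\le\|w\|$, so it ends with $d(s,p)\le r_1$.

By Lemma 4.2, after $i\ge1$ rounds the distance is at most $2^{-i}r_1$ and the objective error is at most $\beta(2^{-i}r_1)^4$. These rounds use at most $i+8\cdot2^i/(r_1\sqrt{\lambda\beta})$ gradient steps. Take the output of the last completed round. If no round has been completed, then $n$ is bounded in terms of the parameters, and we take $s_0$ and enlarge $c$. □

## 5. Examples and lower bounds

We use the Klein model of hyperbolic space $\mathbb H^m$ of curvature $-1$. Its points are $z=(x,\zeta)\in\mathbb R^{m-1}\times\mathbb R$ with $|z|<1$. In this section, $|\cdot|$, the dot product and the derivative $D$ are Euclidean. Geodesics are straight segments, and

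$$|u|\le\|u\|_z\le\frac{|u|}{1-|z|^2},\qquad\operatorname{Hess}\varphi(u,u)=D^2\varphi(u,u)-\frac{2(z\cdot u)\,D\varphi(u)}{1-|z|^2}. \tag{5.1}$$

For $0\le r\le1/8$, put

$$U=\{|z|<1/4\},\qquad C_r=\{(x,0):|x|\le r\},\qquad\varphi_r(z)=\zeta+\zeta^2+|z|^4+\tfrac12r^2|z|^2.$$

We may take $\rho=1/10$. On $U$ we have $2/(1-|z|^2)\le32/15$, so (5.1) gives

$$\begin{aligned}\operatorname{Hess}\varphi_r(u,u)&\ge2u_m^2-\tfrac{16}5|u_m||z\cdot u|+7(z\cdot u)^2+\big(4|z|^2+\tfrac45r^2\big)|u|^2\\&\ge\big(4|z|^2+\tfrac45r^2\big)|u|^2.\end{aligned} \tag{5.2}$$

**Example 5.1.** Let $C=C_{1/8}$, $m\ge2$ and $f(z,z')=\varphi_0(z')-\varphi_0(z)$. Conditions (A1)–(A4) hold, since $\varphi_0$ is convex and $\partial_\zeta\varphi_0=1$ on $C$. The solution is $p=0$. Writing $d=d(z,p)$, we have on $C$

$$\varphi_0(z)=\tanh^4d,\qquad\operatorname{res}(z)=4\tanh^3d\,\operatorname{sech}^2d.$$

The exponents in Theorems 3.1 and 3.2 are therefore sharp.

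For Algorithm 4.1 with $s_0\ne p$, the distances $d_n=d(s_n,p)$ satisfy $d_n=d_{n+1}+(4+o(1))\chi\tau_nd_{n+1}^3$. Hence $d_n\sim(8\chi\tau n)^{-1/2}$, where $\tau=\lim\tau_n$.

**Example 5.2.** Convexity on $C$ alone does not suffice. The function $\zeta/\sqrt{1-|z|^2}$ is the hyperbolic sine of the signed distance to $\{\zeta=0\}$. It has nonzero gradient and is convex on the half-ball $\{|z|\le1/8,\ \zeta\ge0\}$, but the whole flat face minimizes it. Condition (A3) cannot be dropped either, as $f\equiv0$ shows.

We now bound the performance of arbitrary deterministic methods. A method knows $C$, makes $n$ oracle calls and returns a point $\bar z\in C$.

- For an EP, a call at $z\in C$ returns the entire function $f(z,\cdot)$. One iteration of Algorithm 4.1 needs two such calls.
- For minimization, a call at $z\in U$ returns the value and the gradient.

**Theorem 5.1.** *There are absolute constants $\Lambda,\Gamma,c>0$ such that the following statements hold for all $n\ge1$ and $m\ge3n+4$.*

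*(i) For every deterministic method there is a monotone EP on $\mathbb H^m$ such that $d(\bar z,p)\ge c\,n^{-1/2}$. It satisfies (A1)–(A4) with $\gamma=L=1/2$, $\rho=1/10$ and $\operatorname{diam}C\le2$.*

*(ii) For every deterministic method there is a minimization problem on $\mathbb H^m$ such that $\varphi(\bar z)-\varphi(p)\ge c\,n^{-4}$ and $d(\bar z,p)\ge c\,n^{-1}$. It satisfies the assumptions of Theorem 4.2 with $\gamma=1/2$, $\rho=1/10$ and $R=2$.*

*(iii) On $\mathbb R^m$, with the same assumptions apart from curvature, the lower bounds become $d(\bar z,p)\ge c$ for both problems and $\varphi(\bar z)-\varphi(p)\ge c\,n^{-2}$ for minimization.*

**Proof.** *Step 1: two matrices.* Put $N=2(n+1)$ and $\mu=2r^2$, with $r$ chosen as follows.

For (i), let $r=1/(8\sqrt{n+1})$, $q=1/(1+4\mu)$ and $A=\frac14(I-S)$. Here $S$ is the shift on $\mathbb R^N$, with $Se_j=e_{j+1}$ for $j<N$ and $Se_N=0$.

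For (ii), let $r=1/(8(n+1))$, and define $q\in(0,1)$ by $(1-q)^2=8\mu q$. Let $8A$ be the symmetric tridiagonal matrix with diagonal $(2,\dots,2,2-q)$ and adjacent entries $-1$.

In both cases:

- $\|A\|\le1/2$, and $Av\cdot v\ge0$ for all $v$;
- $A_{ij}=0$ for $i>j+1$;
- $(\mu I+A)(q,q^2,\dots,q^N)^{\mathsf T}$ is a multiple of $e_1$;
- $1-q\le1/(2(n+1))$, so $q^{n+1}\ge1/2$.

Let $v^*$ be the positive multiple of $(q,\dots,q^N)^{\mathsf T}$ of length $r/2$. Put $b=(\mu I+A)v^*$. Then $b\in\mathbb Re_1$ and $|b|\le r/2$. The last $n+1$ coordinates of $v^*$ have norm

$$\frac r2\cdot\frac{q^{n+1}}{\sqrt{1+q^{2n+2}}}\ge\frac r5. \tag{5.3}$$

*Step 2: the problems.* Let $Q$ have orthonormal columns $u_1,\dots,u_N\in\mathbb R^{m-1}$. Put $B=QAQ^{\mathsf T}$ and $C=C_r$. Define, for (i) and (ii) respectively,

$$f(z,z')=\varphi_r(z')-\varphi_r(z)+(Bx-Qb)\cdot(x'-x),$$

$$\varphi(z)=\varphi_r(z)+\tfrac12Bx\cdot x-Qb\cdot x.$$

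Each function $f(z,\cdot)$ with $z\in C$, and also $\varphi$, has the form $\varphi_r+h$. Here $h$ is convex in the Euclidean sense and $|Dh(z')|\le|z'|+r$. By (5.1) and (5.2), the Hessian of $\varphi_r+h$ at $z'\in U$ is at least

$$\Big(4|z'|^2+\tfrac45r^2-\tfrac{32}{15}|z'|(|z'|+r)\Big)|u|^2\ge0.$$

These functions are therefore geodesically convex. Their first and second Euclidean derivatives are bounded on $U$ by absolute constants, so (5.1) supplies $\Lambda$ and $\Gamma$. Their $\zeta$-derivative on $C$ is $1$, which gives $\gamma=1/2$.

Furthermore,
$$f(z,z')+f(z',z)=-B(x-x')\cdot(x-x')\le0,$$
$$f(z,z'')-f(z,z')-f(z',z'')=B(x-x')\cdot(x''-x').$$
Thus $f$ is monotone and satisfies (A4) with $L=1/2$.

In both problems the solution is $p=(Qv^*,0)$. Indeed, the derivative along $C$ at this point is
$$Q\big((4|v^*|^2+r^2)v^*+Av^*-b\big)=0.$$

*Step 3: the choice of $Q$.* Fix a unit vector $u_1$. Let $x_t$ be the first $m-1$ coordinates of the $t$-th query, counting the output as query $n+1$. When $x_t$ is announced, choose $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and $x_1,\dots,x_t$. At the end, choose the remaining columns orthogonal to all earlier columns and all queries. This is possible because $m-1\ge N+n+1$.

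Now $Q^{\mathsf T}x_t$ is supported on its first $t$ coordinates. The $t$-th answer therefore depends only on $u_1,\dots,u_{t+1}$, and all answers are consistent with the final problem. The output is orthogonal to $u_{n+2},\dots,u_N$. By (5.3),
$$d(\bar z,p)\ge|\bar z-p|\ge r/5.$$
In case (ii), the restriction of $\varphi$ to $C$ is $r^2$-strongly convex in the Euclidean sense. Hence $\varphi(\bar z)-\varphi(p)\ge r^4/50$. This proves (i) and (ii).

*Step 4: the flat case.* On $\mathbb R^m$, take $C=\{(x,0):|x|\le1\}$ and $U=\{|z|<2\}$. Replace $\varphi_r$ by $\zeta+r^2|x|^2$, and normalize $|v^*|=1/2$. Convexity is immediate, and $(Qv^*,0)$ is again the unique solution. Step 3 gives $|\bar z-p|\ge1/5$. For minimization it follows that $\varphi(\bar z)-\varphi(p)\ge r^2/25$. This proves (iii). □

## 6. Conclusions

For smooth pseudomonotone problems with an active constraint, a negative upper curvature bound forces uniqueness and an error bound with exponent $1/3$. Under the Lipschitz-type condition, the extragradient algorithm of [1] then converges in distance at the rate $n^{-1/2}$. With pinched curvature and bounded gradients, convex minimization admits the rate $n^{-4}$. On hyperbolic spaces these are the optimal dimension-free rates for deterministic methods, and neither is attainable for the corresponding Euclidean class.

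The results need convexity on a neighbourhood of the feasible set, and they give no improvement when the constraint is inactive. We have not optimized the constants. It remains open to determine the optimal rates on spaces of positive definite matrices when (C2) fails, that is, when some critical direction commutes with the gradient.
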